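# The Communication Cost of Pricing Bandwidth and Buffer Under Delay Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bits must be exchanged to allocate bandwidth and buffer within $\epsilon$ of the maximum total utility, in the model of Jin, Venkitachalam, and Jordan, when each class privately knows its convex loss function. The network is fixed and connected and has at least two classes. The bounds are worst case over instances with an optimal allocation bounded away from zero. Without delay constraints, $O(\log^2(1/\epsilon))$ bits suffice. With them, the answer depends on the total number $k$ of hops beyond the first on each route. If $k=1$, it is $\epsilon^{-1/2}$ up to logarithmic factors. If $k\ge2$ and every link is shared, it is $\Theta(1/\epsilon)$, so no pricing method saves more than a constant factor over transmitting the entire loss functions. For on/off sources with arbitrary bounded burst distributions, the two exponents are $1/2$ and $4/5$. The lower bounds cover randomized protocols and the verification of an equilibrium.**

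***Index Terms*—Communication complexity, congestion-based pricing, delay constraints, resource allocation.**

## I. Introduction

THIS paper concerns the information that a network and its users must exchange in order to reserve bandwidth and buffer for real-time traffic. Jin, Venkitachalam, and Jordan [1] sought a mechanism that keeps this exchange minimal. When delay constraints are slack, they showed that two prices per link lead to the optimal allocation. When delay constraints bind, they added one price per class. They observed that the problem is then no longer a concave program, but found no numerical example with multiple optima.

We show how far any improvement of that mechanism can go. Let $r_j$ be the route of class $j$, and let
$$k=\sum_j(|r_j|-1).$$
This counts the degrees of freedom in dividing the delay bounds among links. For a fixed connected network with at least two classes, and instances with an optimum bounded away from zero, we prove the following bounds on the number of bits. Here $\log$ stands for $\log(1/\epsilon)$.

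| Routes | Loss functions | Lower bound | Upper bound |
|---|---|---|---|
| $k=0$ | convex or on/off | — | $O(\log^2)$ |
| $k=1$ | convex or on/off | $\Omega(\epsilon^{-1/2})$ | $O(\epsilon^{-1/2}\log^2)$ |
| $k\ge2$, all links shared | on/off | $\Omega(\epsilon^{-4/5}\log^{-2/5})$ | $O(\epsilon^{-4/5}\log)$ |
| $k\ge2$, all links shared | convex | $\Omega(\epsilon^{-1})$ | $O(\epsilon^{-1})$ |

The lower bounds are the main contribution. They hold for every routing of the stated kind, with suitable capacities, delay bounds, and utilities that do not depend on $\epsilon$. The two-link test network of [1] has $k=1$. Extending its second class over both links gives $k=2$.

The paper proceeds as follows. Section II discusses earlier work, and Section III gives the model. Section IV proves the upper bounds. Section V constructs instances whose optimal allocations include a curve or a surface. Section VI hides information along that curve or surface and obtains the lower bounds.

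## II. Related Work

Pricing methods such as those of Kelly *et al.* [2] and Low and Lapsley [3] decompose a concave program. In fixed dimension, such programs need only polylogarithmic communication, as shown by Tsitsiklis and Luo [4]. Magnússon *et al.* [5] obtained logarithmic bounds for dual decomposition in a class of resource allocation problems. Our first row is an instance of this known behavior.

Nonconvex private information can be much more expensive. Calsamiglia [6] showed that increasing returns can rule out finite-dimensional message spaces. Nisan and Segal [7] derived communication lower bounds from pairs of valuations that make all allocations equally good. Alistarh and Korhonen [8] encoded set disjointness in nonconvex private objectives. We borrow both the ties and the encoding. Those constructions do not apply directly here, because every private function is convex, and the only nonconvexity is a fixed public constraint on sums of ratios. The difficulty is to produce enough ties from that constraint alone.

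Liu *et al.* [9] proved NP-completeness for utility maximization with maximum delay constraints in a model with route selection. Our routes are fixed, and our bounds do not depend on computational assumptions.

The exponents $1$ and $4/5$ are known in approximation theory, from the entropy of convex functions [10] and the approximation of zonoids [11], [12]. These results give our last two upper bounds. They do not imply communication lower bounds, since the same functions can be optimized cheaply without delay constraints. We know of no earlier communication lower bound polynomial in $1/\epsilon$ for the model of [1].

## III. The Pricing Framework

### *A. Network and User Models*

On each link $l\in r_j$, class $j$ reserves a bundle $x_{jl}=(w_{jl},b_{jl})$ of bandwidth $w_{jl}>0$ and buffer $b_{jl}\ge0$. Its delay there is $d_{jl}=b_{jl}/w_{jl}$. As in [1], it has the same loss function $g_j$ on all its links, and losses add. Its utility $U_j$ is a decreasing, concave, twice continuously differentiable function on $\mathbb R$.

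A link is *shared* if at least two classes use it. The network is *connected* if its class–link incidence graph is connected. Let $R$ exceed all capacities. We consider two models.

In the *convex model*, $g_j:[0,R]^2\to[0,1]$ is any continuous, convex, nonincreasing function.

In the *on/off model*, each class is a fluid source that emits independent bursts of random volume $V$ and duration $T>0$. The rate is constant within a burst. Off periods are longer than the delay bound of the class, so the buffer empties between bursts under every feasible allocation. The fraction of fluid lost is
$$g_j(w,b)=\frac{\mathbb E(V-Tw-b)^+}{\mathbb EV}.\tag{1}$$
The joint law of $(T,V)$ is arbitrary, subject to $T,V\le K$ and $\mathbb EV\ge1/K$ for a constant $K$.

### *B. Optimal Resource Allocation*

Problem UD of [1] is
$$\max_x\ \sum_jU_j\Big(\sum_{l\in r_j}g_j(x_{jl})\Big)$$
$$\text{s.t.}\quad\sum_jw_{jl}\le BW_l,\qquad\sum_jb_{jl}\le BF_l,\qquad\sum_{l\in r_j}d_{jl}\le D_j.$$
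Problem U omits the delay constraints. We call the negative of utility *cost*.

A profile $(g_j)$ from either model is *admissible* if the problem has an optimal allocation with all coordinates at least a constant $a>0$. The routes, capacities, delay bounds, utilities, and constants $R,K,a$ are the *public data*. Only $g_j$ is private to class $j$. Implicit constants may depend on the public data.

### *C. Exchange of Information*

In a *protocol*, the classes broadcast bits for any number of rounds, possibly using shared randomness. Each class then names its own bundles. For every admissible profile, the result must be feasible and within $\epsilon$ of the maximum utility with probability at least $2/3$. We count bits in the worst case.

An *equilibrium scheme* ignores the effort of reaching an equilibrium. A message is posted. Each class, using only its own loss function, either rejects the message or accepts it and names its bundles. Every admissible profile must have a message that all accept, and every such message must yield a feasible $\epsilon$-optimal allocation. The number of bits is the binary logarithm of the number of messages. A message may contain demands, delay surcharges, or nonlinear class-specific tariffs.

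A deterministic protocol gives an equilibrium scheme, with its transcript as the message.

## IV. Distributed Resource Allocation

The protocols in this section are deterministic and work for all public data. Where all coordinates are at least $a/2$, convexity bounds the partial slopes of $g_j$ by $2/a$. Each class therefore has a convex Lipschitz cost on that region.

### *A. Convex Feasible Sets*

*Theorem 1 (cf. [4]):* Over any public compact convex set of allocations with coordinates in $[a/2,R]$, total cost can be minimized within $\epsilon$ using $O(\log^2(1/\epsilon))$ bits. This bound applies to Problem U, and to Problem UD when $k=0$.

*Proof:* Use the center-of-gravity method in the affine hull of the set. At each query, every class broadcasts its cost and a subgradient, rounded to $O(\log(1/\epsilon))$ bits. A point removed by the resulting cut is better than the query point by at most $O(\epsilon)$.

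Each cut removes a constant fraction of the volume. Consider the copy of the set shrunk by a factor $\epsilon$ about a minimizer. After $O(\log(1/\epsilon))$ cuts, some point of this copy has been removed, so the best query is $O(\epsilon)$-optimal. When $k=0$, the delay constraints $b\le D_jw$ are linear. ■

### *B. One Class With Two Links*

*Theorem 2:* If $k=1$, then $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ bits suffice.

*Proof:* The only nonlinear constraint has the form $b_1/w_1+b_2/w_2\le D$. Define the linear maps
$$E_\pm x=(b_1\pm w_2,\ b_2-Dw_2\pm w_1).$$
Then
$$|E_-x|^2-|E_+x|^2=4w_1w_2\,(D-b_1/w_1-b_2/w_2).$$
For any unit vector $e$, the convex constraint $|E_+x|\le e\cdot E_-x$ therefore implies the delay constraint.

Take an optimum with coordinates at least $a$, and multiply $b_1,b_2$ by $1-\epsilon$. This costs $O(\epsilon)$ and gives $|E_-x|-|E_+x|=\Omega(\epsilon)$. The new point satisfies the convex constraint whenever the angle between $e$ and $E_-x$ is at most a small multiple of $\sqrt\epsilon$. Apply Theorem 1 for $O(\epsilon^{-1/2})$ equally spaced directions $e$, and keep the best result. ■

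### *C. Transmitting the Loss Functions*

*Theorem 3:* On any network, $O(1/\epsilon)$ bits suffice in the convex model, and $O(\epsilon^{-4/5}\log(1/\epsilon))$ bits suffice in the on/off model.

*Proof:* It suffices for each class to broadcast a uniform $O(\epsilon)$-approximation of $g_j$ on $[a,R]^2$. All classes can then solve the same approximate problem.

Uniformly bounded, uniformly Lipschitz convex functions on a square have an $\epsilon$-net of size $2^{O(1/\epsilon)}$ in the uniform norm [10]. This gives the first bound.

By [12, Th. 1], every probability measure on the unit sphere of $\mathbb R^3$ can be replaced by one with $N$ atoms, changing the integral of $v\mapsto|u\cdot v|$ by $O(N^{-5/4})$ uniformly over unit vectors $u$. Since $z^+=(z+|z|)/2$, function (1) is an affine function plus a bounded multiple of such an integral, evaluated at $u=(1,-w,-b)$. Take $N=O(\epsilon^{-4/5})$, and round each parameter to $O(\log(1/\epsilon))$ bits. ■

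## V. Binding Delay Constraints

We now construct instances with many optimal allocations. We first design the loss functions near an operating point, and then realize them by on/off sources.

### *A. Sources With Prescribed Local Loss*

Write $t=(T,1)$. A *burst function* is a function on $[0,R]^2$ of the form
$$G(x)=\int(V-t\cdot x)^+\,d\mu(T,V),$$
where $\mu$ is a finite positive measure with compact support in $\{T>0,\ V\ge0\}$. The ratio $G/G(0)$ has the form (1). If $f$ is smooth and vanishes for large arguments, then
$$f(z)=\int_0^\infty f''(V)(V-z)^+\,dV,\qquad z\ge0.\tag{2}$$
Thus $f(v\cdot x)$ is a burst function whenever $f$ is also convex and $v$ has positive entries.

Let $\mu_0$ be Lebesgue measure on $[1,2]\times[0,4R]$. Its burst function is the quadratic $G_0(x)=\frac12\int_1^2(4R-t\cdot x)^2dT$. On $[0,R]^2$ it is positive, with negative partial derivatives and a positive definite Hessian.

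Call a quadratic form on $\mathbb R^2$ *good* if it is positive definite and its mixed coefficient is positive. The good forms make up an open convex cone.

*Lemma 1:* Let $x_1,\dots,x_n\in(0,R)^2$ be distinct. Let $\gamma_i$ be real analytic near $x_i$, with a good Hessian there. Put
$$v_i=\nabla\gamma_{i+1}(x_{i+1})-\nabla\gamma_i(x_i)\quad(i<n),\qquad v_n=-\nabla\gamma_n(x_n).$$
Suppose that every $v_i$ has positive entries, and that $v_i\cdot x_{i'}<v_i\cdot x_{i''}$ whenever $i'\le i<i''$. Then there is a smooth burst function $G$ such that $G-\gamma_i$ is constant near each $x_i$. Its measure dominates a positive multiple of $\mu_0$.

*Proof:* The hypotheses survive subtracting a small multiple of $G_0$ from every $\gamma_i$. We do so, and add it back at the end.

Fix $i$. Call $T$ exceptional if $t\cdot x_{i'}=t\cdot x_i$ for some $i'\ne i$. There are finitely many such values. Choose a compact interval $I\subset(0,\infty)$ that avoids them. For small $c>0$, the matrix $\nabla^2\gamma_i(x_i)-c\int_Itt^\top dT$ is good. It therefore equals
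$$c_1t_1t_1^\top+c_2t_2t_2^\top$$
with $c_1,c_2>0$ and nonexceptional $T_1,T_2>0$. Indeed, this asks for a two-point law with given mean $m>0$ and variance $\sigma^2>0$. Any $T_1\in(0,m)$ works, with $T_2=m+\sigma^2/(m-T_1)$.

In coordinates centered at $x_i$, write the Taylor term of degree $\nu\ge3$ as $\sum_r\binom\nu r c_{\nu r}w^rb^{\nu-r}$. Analyticity gives $|c_{\nu r}|\le C^\nu$. Let $\pi_\nu$ be the polynomial of degree at most $\nu$ with
$$\int_IT^r\pi_\nu(T)\,dT=c_{\nu r},\qquad 0\le r\le\nu.$$
The orthonormal Legendre polynomials of $I$ have coefficients and uniform norms at most exponential in their degree. Expanding $\pi_\nu$ in them gives $\sup_I|\pi_\nu|\le C_1^\nu$. Hence, near $x_i$ and up to an affine function,
$$\gamma_i(x)=\sum_{r=1}^2\frac{c_r}2\big(t_r\cdot(x-x_i)\big)^2+\int_If_T\big(t\cdot(x-x_i)\big)\,dT,$$
where $f_T(z)=cz^2/2+\sum_{\nu\ge3}\pi_\nu(T)z^\nu$.

For small $\eta$, all these functions of one variable have positive bounded second derivatives on $[-\eta,\eta]$. Multiply the second derivatives by a smooth cutoff that is supported there and equals one near zero. Integrating as in (2) gives a smooth burst function $\widehat G_i$. It has the same Hessian as $\gamma_i$ near $x_i$, is affine near the other points, and has gradient $O(\eta)$.

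Each remainder $\gamma_i-\sum_{i'}\widehat G_{i'}$ is now affine near $x_i$. The gradient differences of the remainders are $v_i'=v_i+O(\eta)$, and still satisfy the hypotheses. For each $i$, add a function $f_i(v_i'\cdot x)$, with $f_i$ smooth, convex, and eventually zero. Choose it to have slope $-1$ near $v_i'\cdot x_{i'}$ for $i'\le i$, and to vanish near $v_i'\cdot x_{i''}$ for $i''>i$. The added gradient near $x_i$ is $-\sum_{i'\ge i}v'_{i'}$, which telescopes to the gradient of the remainder. ■

### *B. The Operating Point*

We use three routing patterns, each with an associated dimension $q$.

1) Class $A$ uses links 1 and 2, and class $B$ uses only link 1. Here $q=1$.
2) The route of $A$ includes links 1, 2, 3, which also carry single-link classes $B,C,C'$, respectively. Here $q=2$.
3) Multilink classes $A$ and $B$ share link 1, and $A$ shares link 2 with a class $C$. We take $C=B$ if $B$ uses link 2. Here $q=2$.

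Other classes and links may be present. A connected network with at least two classes and $k=1$ contains Pattern 1. Now suppose that $k\ge2$ and all links are shared. If two multilink classes share a link, Pattern 3 occurs. Otherwise, connectivity leaves exactly one multilink class, and Pattern 2 occurs.

The operating point is
$$x^0_{jl}=s_{jl}\,(\lambda^{l-1},\ \tau_{jl}\lambda^{1-l}).$$
In Patterns 1 and 2, take $s_{jl}=1$ and $\tau_{jl}=1/4$. In Pattern 3, take $s_{jl}=\tau_{jl}=1$, except that $\tau_{A1}=10$ and $s_{C2}=s$ is a large constant.

Put $e_l=(\lambda^{1-l},\lambda^{l-1})$. After fixing $s$, choose $\lambda$ so large that the bandwidths of each class increase with $l$, and
$$e_l\cdot x^0_{jl}<e_l\cdot x^0_{jl'}\qquad(l,l'\in r_j,\ l\ne l').\tag{3}$$
This is possible because the left side is independent of $\lambda$, while the right side tends to infinity.

Call a class *tight* if it uses a link other than link 1. The *local constraints* are all bandwidth constraints, the buffer constraint of link 1, and the delay constraints of tight classes. Set their bounds so that they hold with equality at $x^0$. All other constraints will be slack there.

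Write $y=x_{B1}$. The local constraints have independent gradients even with $y$ held fixed. To see this, use $x_{A1}$ for the two constraints of link 1, one bandwidth on each other link, and one buffer outside link 1 for each tight class. The resulting Jacobian is triangular and nonsingular.

For a large constant $P$, assign link prices
$$p_1=(P,1),\qquad p_l=(P\lambda^{1-l},0)\quad(l>1).$$
Assign the delay price $\alpha_j=1$ to tight classes, except that $\alpha_B=3$ in Pattern 3. Set $\alpha_j=0$ for the others.

We first allow a separate local loss $\gamma_{jl}$ on each link, with $\gamma_{jl}(x^0_{jl})=0$. The cost is
$$\sum_ju_j\Big(\sum_l\gamma_{jl}(x_{jl})\Big),\qquad u_j(z)=\frac{\exp(\theta_jz)-1}{\theta_j},\qquad\theta_j=\frac{2\kappa_j}{P^2}>0.\tag{4}$$
The Lagrangian is stationary at $x^0$ if
$$\nabla\gamma_{jl}(x^0_{jl})=-p_l-\frac{\alpha_j}{w^0_{jl}}(-d^0_{jl},1).\tag{5}$$
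For $(j,l)\ne(B,1)$, let $\gamma_{jl}$ be the quadratic polynomial with gradient (5) and second-order term $H_{jl}$. We leave $\gamma_{B1}$ open.

For a variation $\dot x$, put
$$\omega_{jl}=\dot w_{jl}/w^0_{jl},\qquad\delta_{jl}=(\dot b_{jl}-d^0_{jl}\dot w_{jl})/w^0_{jl}.$$
The delay changes by $\delta_{jl}/(1+\omega_{jl})$, whose second-order term is $-\omega_{jl}\delta_{jl}$. The tangent space $\mathcal T$ of the local constraints is given by
$$\sum_js_{jl}\omega_{jl}=0,\qquad\sum_j\dot b_{j1}=0,\qquad\sum_l\delta_{jl}=0\quad(j\text{ tight}).$$
Given (5), the second-order term of the Lagrangian on $\mathcal T$, omitting that of $\gamma_{B1}$, is
$$Q=\sum_{(j,l)\ne(B,1)}H_{jl}(\dot x_{jl})-\sum_{j,l}\alpha_j\omega_{jl}\delta_{jl}+\sum_j\kappa_j\Big(\sum_ls_{jl}\omega_{jl}+\frac{\dot b_{j1}}P\Big)^2.$$
Here $\dot b_{j1}=0$ if $j$ does not use link 1.

Finally, let $\ell(\dot w,\dot b)=(\dot b-5\dot w/4)/\sqrt3$ in Pattern 1, and let $\ell=0$ otherwise. The kernel of $\ell$ has dimension $q$.

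*Lemma 2:* There are good forms $H_{jl}$ and constants $\kappa_j>0$ such that the following hold for all large $P$.

1) $Q$ is positive definite on $\mathcal T\cap\{\dot y=0\}$.
2) If $S(\dot y)$ is the minimum of $Q$ on $\mathcal T$ for given $\dot y$, then $\ell^2-S$ is good.
3) The minimizer satisfies $|\dot x_{A1}+\dot y|\le|\dot y|/10$.

*Proof:* We first work with $1/P=0$, with $\kappa_j\ge0$, and with forms in the closure of the good cone.

We may freeze a bundle other than $x_{B1}$ by adding $\Lambda(\dot w^2+\dot b^2)$ to its form. We may freeze its bandwidth alone by adding $\Lambda\dot w^2$. We may impose $\sum_ls_{jl}\omega_{jl}=0$ by taking $\kappa_j=\Lambda$. Suppose that $\dot y$ is unrestricted on the resulting subspace, and that $Q$ is positive definite on its part with $\dot y=0$. The usual quadratic penalty argument then gives statement 1 for large $\Lambda$. It also shows that the minima and minimizers converge to those on the subspace.

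In each pattern, freeze all bundles not mentioned below. On link 1 only $A$ and $B$ remain, so $\dot x_{A1}=-\dot y$. Write $\dot x_{A1}=(\dot w,\dot b)$, $\omega=\omega_{A1}$, $\delta=\delta_{A1}$, and $\nu=\omega_{A2}$. Unspecified forms and $\kappa_j$ are zero.

*Pattern 1.* Leave the buffer of $A$ on link 2 free, so that $\delta_{A2}=-\delta$. Then $S=-\omega\delta$. Since $\omega=\dot w$ and $\delta=\dot b-\dot w/4$,
$$\ell^2-S=\tfrac13(\omega^2+\omega\delta+\delta^2)=\tfrac13\big(\tfrac{13}{16}\dot w^2+\tfrac12\dot w\dot b+\dot b^2\big),\tag{6}$$
which is good.

*Pattern 2.* Leave $x_{A2},x_{A3},x_{C2},x_{C'3}$ free, and impose $\sum_l\omega_{Al}=0$. Classes $C$ and $C'$ absorb the bandwidth changes at constant delay and contribute nothing to $Q$. With $\xi=\delta_{A2}$, we have $\omega_{A3}=-\omega-\nu$ and $\delta_{A3}=-\delta-\xi$. Choose
$$H_{A2}=\tfrac{11}4\nu^2,\qquad H_{A3}=\tfrac14(\omega_{A3}+\delta_{A3})^2.$$
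Both lie in the closed cone, the second because $d^0_{A3}<1$. Put $m=\omega-\delta$ and $\zeta=m+\nu-\xi$. Then
$$\begin{aligned}Q&=-\omega\delta-\nu\xi+\tfrac{11}4\nu^2+\tfrac14\zeta^2\\&=-\tfrac13(\omega^2+\omega\delta+\delta^2)+\tfrac34\big(\nu-\tfrac23m\big)^2+\big(\nu+\tfrac12\zeta\big)^2.\end{aligned}$$
This is positive definite when $\dot y=0$, and $-S$ is again the form (6).

*Pattern 3.* Leave $x_{A2}$ and $x_{C2}$ free. If $C\ne B$, also leave free one buffer of $B$ outside link 1. The independent variables are $\omega,\delta,\nu$, and the constraints give
$$\omega_{B1}=-\omega,\qquad\delta_{B1}=-\delta-9\omega,\qquad\delta_{A2}=-\delta,\qquad\omega_{C2}=-\nu/s.$$
Choose $H_{A2}=\frac32\nu^2$. Up to a term with coefficients $O(1/s)$,
$$Q=-27\omega^2-4\omega\delta+\nu\delta+\tfrac32\nu^2.$$
This is positive definite when $\dot y=0$. Minimizing over $\nu$ and using $\delta=\dot b-10\dot w$ gives
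$$-S=27\omega^2+4\omega\delta+\tfrac16\delta^2=\tfrac{11}3\dot w^2+\tfrac23\dot w\dot b+\tfrac16\dot b^2.$$
This form is good, and remains so for large finite $s$.

In each pattern, fix $\Lambda$ so large that all three statements hold with room to spare. They survive adding a small good form to each $H_{jl}$, increasing each $\kappa_j$ slightly, and taking $1/P$ small. ■

### *C. A Continuum of Optimal Allocations*

Given burst functions $G_j$, define
$$g_j=\frac{G_j}{G_j(0)},\qquad U_j(L)=-u_j\Big(G_j(0)L-\sum_lG_j(x^0_{jl})\Big).\tag{7}$$
These utilities are smooth, decreasing, and strictly concave. Let $F$ denote the total cost.

*Theorem 4:* Suppose the routes contain one of the three patterns. Then there are public data and smooth burst functions $G_j$, whose measures dominate a positive multiple of $\mu_0$, with the following properties. There are a closed ball $\mathcal N$ about $x^0$, a smooth map $X$ with $X_{B1}(y)=y$, a $q$-dimensional disc $Y$ about $y^0=x^0_{B1}$, and $c>0$ such that:

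1) For $y\in Y$, the allocation $X(y)$ is feasible and $F(X(y))=0$.
2) Every feasible $x$ with $F(x)\le c$ lies in $\mathcal N$, has all marginal costs $u_j'$ in $[0.99,1.01]$, and satisfies
$$F(x)\ge c\,|x-X(x_{B1})|^2.\tag{8}$$
3) On $\mathcal N$, all coordinates are at least $a$, the bundles of a class on different links range over disjoint sets, and $\|DX_{A1}+\mathrm{Id}\|\le1/5$.

*Proof:* Take the forms of Lemma 2, and list the links of each class in increasing order. The negatives of the gradients (5) have positive, strictly decreasing second entries that are independent of $P$. Their first entries are $P\lambda^{1-l}+O(1)$. Since the bandwidths increase with $l$, the gradient hypotheses of Lemma 1 hold for large $P$. Fix such a $P$.

*The missing loss function.* Near $x^0$, use analytic coordinates consisting of the slacks of the local constraints, $y$, and some remaining variables. Replace $\gamma_{B1}(y)$ in (4) by a scalar $z$.

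At zero slack and $(y,z)=(y^0,0)$, the cost has a nondegenerate local minimum in the remaining variables, by (5) and Lemma 2. By the analytic implicit function theorem, the minimizer and the minimum value $W(y,z)$ are analytic nearby. Since $\partial W/\partial z=1$ at $(y^0,0)$, the equation $W(y,\gamma(y))=0$ defines an analytic function $\gamma$. Let $X(y)$ be the corresponding minimizer.

With $\gamma$ in the role of $\gamma_{B1}$, the cost at $X(y)$ vanishes identically. Differentiating once shows that $\gamma$ satisfies (5). Differentiating twice shows that its second-order term is $-S$, because $DX(y^0)\dot y$ is the minimizer in Lemma 2.

At $x^0$, the derivative of the cost in each slack is the corresponding price, which is positive. The Hessian in the remaining variables is positive definite. Hence (8) holds near $x^0$ for all allocations that obey the local constraints.

Now set
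$$\gamma_{B1}(y)=\gamma(y)+\ell(y-y^0)^2.$$
This preserves (8), and keeps the cost at $X(y)$ equal to zero when $\ell(y-y^0)=0$. Its Hessian is good by Lemma 2. Lemma 1 therefore supplies one burst function $G_j$ per class that agrees with all its local losses up to constants, and (7) removes the constants.

Choose $\mathcal N$ so small that these conclusions and statement 3 hold on it, and that all marginal costs on it are within $0.005$ of one.

*Excluding distant allocations.* Give each class that is not tight twice its operating delay as its bound. For $l>1$, set $BF_l=\sum_jb^0_{jl}+\eta$. For each link, choose two linearly independent positive vectors $e_l^\pm$ so close to $e_l$ that (3) holds for both.

Let $f$ be smooth and convex, zero on $[-\eta,\infty)$, and positive elsewhere. Add to $G_j$ the burst function
$$\Lambda'\sum_{l\in r_j}\sum_\pm f\big(e_l^\pm\cdot(x-x^0_{jl})\big).\tag{9}$$
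By (3), it vanishes near every operating bundle of the class.

For a feasible allocation, the capacity constraints bound $\sum_je_l^\pm\cdot(x_{jl}-x^0_{jl})$ above by $O(\eta)$. If every summand is at least $-2\eta$, then every summand is $O(\eta)$ in absolute value, and so $|x-x^0|=O(\eta)$. Fix $\eta$ so small that this implies $x\in\mathcal N$. Every feasible allocation outside $\mathcal N$ then incurs a term of at least $\Lambda'f(-2\eta)$. For large $\Lambda'$, its cost exceeds one.

Inside $\mathcal N$, adding (9) preserves (8). By convexity of $u_j$, the inequality $F(x)\le c$ forces the added terms to total $O(c)$. Reducing $c$ therefore gives the bound on marginal costs.

Finally, take $Y$ to be a small disc in $y^0+\ker\ell$. On $X(Y)$, the terms (9) vanish and the nonlocal constraints remain slack. ■

In particular, the test network of [1] can have a continuum of optimal allocations.

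The construction also shows that the equilibrium property asserted in [1, Th. 9] can fail. In Pattern 1, the only prices that make $x^0$ stationary are those chosen above, and $H_{A1}$ and $\kappa_A$ can be arbitrarily small. Varying only $x_{A1}$, with $\omega=\delta$, then increases the surplus of $A$ to second order. Thus the optimal allocation is not a best response for that class.

## VI. Lower Bounds on Communication

We place small wells along the set of optima. A well of $A$ and a well of $B$ can both be used only if they lie over the same optimal allocation.

*Theorem 5:* Fix a connected network with at least two classes. In each case below there are public data, independent of $\epsilon$, for which every protocol and every equilibrium scheme needs the stated number of bits as $\epsilon\to0$.

1) If $k=1$, it needs $\Omega(\epsilon^{-1/2})$ bits in both models.
2) If $k\ge2$ and every link is shared, it needs $\Omega(1/\epsilon)$ bits in the convex model, and $\Omega(\epsilon^{-4/5}\log^{-2/5}(1/\epsilon))$ bits in the on/off model.

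*Proof:* Start from Theorem 4, with $q=1$ in the first case and $q=2$ in the second.

*The wells.* Choose a smooth $\Psi$ supported in $[-1,1]$ such that $\psi=\Psi''$ satisfies $\psi(0)=1=\max|\psi|$. For example, $\psi$ can be a narrow even peak flanked symmetrically by two copies multiplied by $-1/2$. Let $\chi$ be a smooth probability density supported in $[1,2]$, and put
$$\phi(w,b)=\int\chi(T)\,\psi(Tw+b)\,dT.$$
Then $\phi(0)=1$, $|\phi|\le1$, and $\phi=0$ unless $|b|\le1+2|w|$. Integrating by parts twice gives
$$\phi(w,b)=w^{-2}\int\chi''(T)\Psi(Tw+b)\,dT=O(|w|^{-3}).$$
Thus $\phi(x)=O((1+|x|)^{-3})$. The same argument applies to its first and second derivatives.

Let $\rho$ be small and let $M\ge4$ be a constant. Choose sites $y_i^\pm\in Y$, for $i=1,\dots,N$, at mutual distances at least $M\rho$, with $N=\Theta(\rho^{-q})$. The sites $z_i^\pm=X_{A1}(y_i^\pm)$ are at mutual distances at least $M\rho/2$.

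Let $\sigma_i$ be independent uniform public signs. For a set $J_B\subseteq\{1,\dots,N\}$, add to $G_B$ the function
$$\Delta_B(x)=h\sum_{i\in J_B}\sigma_i\Big[\phi\Big(\frac{x-y_i^+}\rho\Big)-\phi\Big(\frac{x-y_i^-}\rho\Big)\Big].$$
Define $\Delta_A$ from a set $J_A$ in the same way, with the same signs and the sites $z_i^\pm$. We always take $h\le c_1\rho^2$ for a small constant $c_1$. The perturbations vanish at the origin for small $\rho$, so the normalization in (7) is unchanged. We keep all public data fixed.

Call a site *near* a bundle if their distance is at most $M\rho/10$. At most one site of a class is near any bundle. By the decay of $\phi$, the other sites contribute $O(hM^{-3})$. Fix $M$ so that these contributions total at most $h/100$ in absolute value over all bundles of $A$ and $B$.

*Admissibility.* The same summation bounds $\Delta_j$, its gradient, and its Hessian by $O(h)$, $O(h/\rho)$, and $O(h/\rho^2)$. Each $G_j$ contains a positive multiple of $G_0$. For small $c_1$, the function $G_j+\Delta_j$ is therefore positive, decreasing, and strongly convex.

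The perturbed cost $\widetilde F$ differs from $F$ by $O(h)$, so its minimum is attained in $\mathcal N$. In the convex model we may thus take $h=c_1\rho^2$.

For the on/off model, (2) shows that $\Delta_B$ adds to the burst measure the signed density
$$h\rho^{-2}\chi(T)\sum_{i\in J_B}\sigma_i\Big[\psi''\Big(\frac{V-t\cdot y_i^+}\rho\Big)-\psi''\Big(\frac{V-t\cdot y_i^-}\rho\Big)\Big],\tag{10}$$
and similarly for $A$. This density is supported in $[1,2]\times[0,4R]$, and changes neither the total mass nor the mean volume. The measure stays positive if (10) is bounded by a sufficiently small constant. For given $(T,V)$, only sites in the strip $|V-t\cdot x|\le\rho$ contribute.

If $q=1$, the segment $Y$ has direction $(4,5)$. The cosine of its angle with any $t$, $T\in[1,2]$, exceeds $0.9$. Since $\|DX_{A1}+\mathrm{Id}\|\le1/5$, each strip contains $O(1)$ sites of either class. We may again take $h=c_1\rho^2$.

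If $q=2$, each strip contains $O(1/\rho)$ sites. The sum in (10) has Lipschitz constant $O(\rho^{-3})$. Apply Hoeffding's inequality on a grid of mesh $\rho^3$. For any fixed set, with probability at least $0.99$, the sum is everywhere $O(\sqrt{\rho^{-1}\log(1/\rho)})$. In this case we take
$$h=c_1\rho^{5/2}\big/\sqrt{\log(1/\rho)}.$$

In all cases, any fixed pair $(J_A,J_B)$ gives an admissible profile with probability at least $0.98$.

*The gap.* Suppose $i\in J_A\cap J_B$. Let $y$ be whichever of $y_i^\pm$ has coefficient $-h$. At $X(y)$, both classes sit in a well. For small $h$, the marginal costs stay in $[0.98,1.02]$ under the perturbation. Hence
$$\min\widetilde F\le-1.9h\qquad\text{if }J_A\cap J_B\ne\emptyset.\tag{11}$$

Now suppose the sets are disjoint, and let $x$ be feasible with $\widetilde F(x)<0$. Then $0\le F(x)=O(h)$, so $x\in\mathcal N$. For small $c_1$, (8) gives $|x_{A1}-X_{A1}(x_{B1})|\le\rho$. The bundles of $A$ and $B$ outside link 1 are near none of their sites.

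If $x_{B1}$ is near a site $y$ and $x_{A1}$ is near a site $z$, then
$$|z-X_{A1}(y)|\le0.22M\rho+\rho<M\rho/2.$$
The two sites thus have the same index, which belongs to at most one of the sets. At most one near site contributes, and so
$$\min\widetilde F\ge-1.1h\qquad\text{if }J_A\cap J_B=\emptyset.\tag{12}$$

*Protocols.* Choose $\rho$ so that $h=2\epsilon$. One party, holding $J_B$, simulates class $B$. The other, holding $J_A$, simulates all remaining classes. After the protocol, the first party sends the cost of $B$ to within $h/100$, using $O(\log(1/\epsilon))$ bits.

By (11) and (12), comparing the total cost with $-1.25h$ decides whether the sets intersect, with error probability at most $1/3+0.02$. Set disjointness on $N$ elements needs $\Omega(N)$ bits for any constant error below $1/2$, even with shared randomness [13], [14]. The protocol therefore uses $\Omega(N)-O(\log(1/\epsilon))$ bits.

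*Equilibrium schemes.* Fix signs for which, for at least half of the sets $J$, both loss functions of the pair $(J,J^c)$ belong to the model. Label each such $J$ with an accepted message and with the interval of length $h/10$, in a fixed partition, that contains the resulting cost of $B$.

Suppose distinct sets $J,J'$ have the same label, where without loss of generality $J\not\subseteq J'$. The profile $(J,J'^c)$ is admissible, and all its classes accept the common message. Compared with $(J,J^c)$, only the cost of $B$ changes, and by at most $h/10$. By (12), the total cost is at least $-1.2h$. But $J$ meets $J'^c$, so by (11) this allocation is not $\epsilon$-optimal.

All labels are therefore distinct, and the scheme needs $N-O(\log(1/\epsilon))$ bits.

Substituting the chosen values of $h=2\epsilon$ into $N=\Theta(\rho^{-q})$ gives the three bounds. ■

The hard loss functions are smooth and strongly convex, with Hessian bounds independent of $\epsilon$. Reference [1] also assumes infinite marginal utility at zero resources. In the convex model, this can be arranged by adding to each $G_j$ a bounded convex nonincreasing term that is infinitely steep at the axes and vanishes away from them. The proof is unaffected.

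## VII. Conclusion

Delay constraints raise the worst-case communication needed to allocate bandwidth and buffer from polylogarithmic to polynomial in $1/\epsilon$, although every class has a concave utility for its resources. This already happens with two on/off classes on the test network of [1]. On connected networks with $k\ge2$ and all links shared, transmitting the loss functions is optimal up to a constant factor in the convex model, and up to logarithmic factors in the on/off model.

A mechanism with a few prices must therefore accept a loss of utility, demand very high numerical precision, or restrict the instances. Our bounds do not apply, for example, to traffic described by a fixed number of parameters, which can simply be transmitted.

Two matters remain open. One is the logarithmic gaps in the table. The other is the classification of networks with $k\ge2$ and unshared links, for which the bounds of Theorem 5, part 2, are proved only when Pattern 2 or 3 occurs.
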